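\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Limits of Fixed Exploration Sets\\ in Linear Optimization with Corrupted Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
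The algorithm of \citet{li2019} for corrupted linear bandits learns only from the axes of an ellipsoid inside the decision polytope. We show that the best regret of any such algorithm, for small failure probability $\delta$ and a long horizon $T$, is of order $d^{3/2}C+d^3\log(1/\delta)\log T/\Delta^2$. The hard instance is a regular simplex stretched by constant factors along Kashin subspaces. On symmetric polytopes, we show that in the worst case no orthogonal basis improves on the L\"owner--John axes. For an arbitrary exploration set of $m\ge4(d+1)$ points, the factor $d^3/\Delta^2$ becomes $d/\Delta+d\,m^{-2/(d-1)}/\Delta^2$, which is tight up to a factor $\log(d/\Delta)$.
\end{abstract}

\section{Introduction}

In a stochastic linear bandit, a player repeatedly picks a point of a set $D\subseteq\R^d$ and observes a noisy linear reward. A simple way to play is to select a few exploration points in advance, estimate the reward function from them alone, and spend the remaining rounds on the point that looks best. Many algorithms take this form, since the estimate is then easy to compute and to analyze.

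\citet{li2019} use this form to withstand an adversary who corrupts the observations by an unknown total amount $C$. Their Support Basis Exploration (SBE) algorithm explores along the axes of the L\"owner--John ellipsoid of a polytope $D$. If $\Delta$ is the gap between the two best vertices, their regret bound, which holds with probability $1-\delta$, is
\[
O\left(\frac{d^2C\log T}{\Delta}+\frac{d^5\log(d\log T/\delta)\log T}{\Delta^2}\right).
\]
The exponents rise to $5/2$ and $6$ when the ellipsoid is computed efficiently. They also make two informal claims: that their orthogonal exploration set loses no information, and that separating exploration from exploitation must cost a factor $1/\Delta$.

We determine how far this approach can be taken. Our lower bounds allow any estimator, any adaptive schedule and any choice of actions. They require only that the algorithm learn from a set fixed in advance. For a guarantee of the form $AC+B$, the worst case over polytopes is as follows.
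\begin{center}
\begin{tabular}{lcc}
\toprule
Exploration set & $A$ & $B/(\log(1/\delta)\log T)$\\
\midrule
Axes of any ellipsoid in $D$ & $\Theta(d^{3/2})$ & $\Theta(d^3/\Delta^2)$\\[2pt]
Any orthogonal basis, $D$ symmetric & $\Theta(d)$ & $\Theta(d^2/\Delta^2)$\\[2pt]
Any $m\ge4(d+1)$ points & $O(\sqrt d)$ & $\widetilde\Theta\big(d/\Delta+d\,m^{-2/(d-1)}/\Delta^2\big)$\\
\bottomrule
\end{tabular}
\end{center}
Here $T$ is large, $\delta\le e^{-d}/\log T$ (for example $\delta=1/T$), and $\widetilde\Theta$ hides one factor $\log(d/\Delta)$. Accepting a larger $A$ reduces $B$ only by a logarithmic factor.

Thus the ellipsoid does lose information: it needs $d^2$ times as many samples as $4(d+1)$ well-chosen points. Separation need not cost a factor $1/\Delta$ in the corruption term. In the other term it does cost this factor, which disappears only when the exploration set has about $\Delta^{-(d-1)/2}$ points.

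\subsection{Related works}

The corruption model is due to \citet{lykouris2018}. For algorithms that may learn from every action, the bound of \citet{li2019} has been improved many times. \citet{lee2021}, \citet{dann2023} and \citet{zhao2026} treat linear corruption, and \citet{wei2022} obtain gap-dependent bounds under general corruption. The known lower bounds are of order $d\log T/\Delta$ without corruption \citep{lattimore2017} and, up to logarithms, $\sqrt d\,C$ with it \citep{lattimore2020}. The latter is attained by \citet{liu2024}. Our lower bounds are polynomially larger, and so they separate fixed exploration from unrestricted play.

Fixed exploration sets are used by \citet{rusmevichientong2010} and, on polytopes, by \citet{hanawal2015}. Once the set is chosen, the player faces a partial monitoring game. Rates of $T^{2/3}$ and $1/\Delta^2$ are familiar in such games \citep{kirschner2020,tsuchiya2023}, where the feedback structure is given. In our problem the player designs that structure, and a lower bound must defeat every design. We know of no earlier bounds of this kind for ellipsoids, orthogonal bases or sets of a given size.

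Several of our tools are borrowed. The product $\log(1/\delta)\log T$ comes from a change of measure on geometrically growing windows. That argument is due to \citet{auer2016} and is also used by \citet{lee2021} and \citet{castiglioni2026}; our contribution is the factor in front of the product. The exponent $2/(d-1)$ and the packing of caps come from polytope approximation \citep{dudley1974,bronshtein1975}. \citet{bandeira2024} show that every rank-one decomposition of a suitable random matrix needs vectors of large $\ell_1$ norm. Our use of Kashin subspaces is similar in spirit, but it controls a basis and its dual together. Our algorithm follows the epoch scheme of \citet{gupta2019} and \citet{li2019}, and bounds the bias of a design as in \citet{lattimore2020} and \citet{liu2024}.

\section{Preliminaries}

Let $\ball$ be the Euclidean unit ball of $\R^d$, let $D\subseteq\ball$ be a full-dimensional polytope, and let $\theta\in\ball$ be unknown. We assume $d,T\ge3$. Logarithms are natural, and $\norm{\cdot}$ is the Euclidean norm.

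In round $t\le T$ the adversary picks a function $c_t:D\to[-1,1]$. It may know the past and the current noise, but not the player's current coin tosses. The player picks $x_t\in D$ and observes
\[
y_t=\ip{x_t}{\theta}+\eta_t+c_t(x_t).
\]
The noise $\eta_t$ is independent of the past and of the player's coins, has mean zero, and is $1$-sub-Gaussian. We write
\[
C=\sum_{t\le T}\sup_{x\in D}|c_t(x)|,\qquad
g_\theta(x)=\max_{x'\in D}\ip{x'-x}{\theta},\qquad
\Reg=\sum_{t\le T}g_\theta(x_t).
\]
The function $g_\theta$ is affine and takes values in $[0,2]$. The gap $\Delta(\theta)$ is the difference between the expected rewards of the best and second best vertices.

\begin{definition}
An algorithm \emph{explores on} a deterministic set $S\subseteq D$ if it discards $y_t$ whenever $x_t\notin S$. For $A,B\ge0$, it is \emph{$(A,B)$-robust at gap $\Delta$} if $\Pr[\Reg\le AC+B]\ge1-\delta$ for every $\theta\in\ball$ with $\Delta(\theta)\ge\Delta$, every admissible noise and every adversary.
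\end{definition}

Fix a point $s_0\in D$ and an orthonormal basis $u_1,\dots,u_d$. The points of $D$ on the lines $s_0+\R u_j$ form a \emph{cross}. Suppose that $D$ contains the ellipsoid $s_0+M\ball$, where $M=\sum_jr_ju_ju_j^\top$ and $r_j>0$. The points of this ellipsoid on the same lines form its \emph{axes}. SBE explores on the axes of an ellipsoid, and with any other orthogonal basis it would explore on a cross.

We need two classical theorems.

\begin{theorem}[\citealp{john1948}]\label{thm:john}
Every convex body $D\subseteq\R^d$ contains an ellipsoid $s_0+M\ball$ with $D\subseteq s_0+\rho M\ball$, where $\rho=d$. If $D$ is centrally symmetric, one can take $\rho=\sqrt d$.
\end{theorem}

\begin{theorem}[\citealp{kashin1977,szarek1978}]\label{thm:kashin}
There is an absolute constant $\kappa\in(0,1)$ with the following property. With probability tending to one as $n\to\infty$, a uniformly random subspace of $\R^n$ of any given dimension at most $3n/4$ satisfies $\norm{z}_1\ge\kappa\sqrt n\norm{z}$ for all of its elements $z$.
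\end{theorem}

\section{The hard polytopes}

In this section we describe the decision sets used in the lower bounds.

\paragraph{The stretched simplex.}
Let $d$ exceed a sufficiently large absolute constant, and put $n=d+1$. Identify $\R^d$ isometrically with $V=\{z\in\R^n:\sum_iz_i=0\}$. Coordinates and $\ell_1$ norms refer to $\R^n$. Let $w_i$ be the projection of the $i$-th standard basis vector onto $V$. Then
\[
\ip{w_i}{z}=z_i\ \text{ for }z\in V,\qquad \norm{w_i}\le1,\qquad\norm{w_i}_1\le2,\qquad\sum_iw_iw_i^\top=I_V.
\]

Take a uniformly random orthogonal decomposition $V=V_1\oplus V_2\oplus V_3$ with $\dim V_1=\dim V_3=\lfloor d/3\rfloor$. A random subspace of $V$ is distributed as the intersection of $V$ with a random subspace of $\R^n$ of one more dimension. By Theorem~\ref{thm:kashin} we can therefore fix a decomposition such that
\begin{equation}\label{eq:kashin}
\norm{z}_1\ge\kappa\sqrt n\norm{z}\qquad\text{for all }z\in(V_1\oplus V_2)\cup(V_2\oplus V_3).
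\end{equation}
Let $\Pi_i$ be the orthogonal projection onto $V_i$, and define
\[
\mu=\kappa/6,\qquad\Gamma=\mu^2\Pi_1+\mu\Pi_2+\Pi_3,\qquad v_i=\Gamma w_i.
\]
The two polytopes are $D_\triangle=\conv\{v_1,\dots,v_n\}$ and $D_\pm=\conv\{\pm v_1,\dots,\pm v_n\}$. Both lie in $\ball$, and all their points satisfy $\norm{\Gamma^{-1}x}_1\le2$. Note that $\Gamma$ has constant condition number, and that $D_\triangle$ is merely a bandit with $d+1$ arms.

\paragraph{The faceted ball.}
Let $d\ge3$ and $m\ge1$, and put $\alpha=m^{-1/(d-1)}$. Take a maximal set $U$ of unit vectors whose pairwise distances exceed $\alpha$. A spherical cap of angular radius $\phi\le\pi/2$ has normalized measure at most $\frac12\sin^{d-1}\phi$, so a cap of Euclidean radius $\alpha$ has measure at most $\frac12\alpha^{d-1}$. The caps of this radius around $U$ cover the sphere, and hence $|U|\ge2m$.

Set $b=\alpha^2/8$ and $r=\sqrt{b/2}$. The solid caps
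\[
\mathcal C_u=\{x\in\ball:\ip xu\ge1-b\},\qquad u\in U,
\]
are disjoint, because $\norm{x-u}^2\le2b=\alpha^2/4$ on $\mathcal C_u$. For each $u$, fix an orthonormal basis $e^u_1,\dots,e^u_{d-1}$ of $u^\perp$. The points $(1-b/2)u\pm re^u_i$ lie in $\mathcal C_u$. Let $D_m$ be their convex hull over all $u$ and $i$.

\section{Indistinguishable parameters}

We now find parameters that have different optimal vertices but nearly agree on the exploration set.

\begin{definition}
A set $S\subseteq D$ is \emph{$(\lambda,H)$-blind at gap $\Delta$}, where $\lambda\ge\Delta$, if there are $\theta_0,\theta_1,\dots,\theta_k\in\ball$, $k\ge1$, with the following properties. Each has gap at least $\Delta$. For $i\ge1$, the optimal vertex of $\theta_i$ differs from that of $\theta_0$. Every $x\in S$ satisfies
\begin{equation}\label{eq:blind}
\max_i|\ip{x}{\theta_i-\theta_0}|\le\frac\Delta\lambda,
\qquad
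\frac1k\sum_{i=1}^k\ip{x}{\theta_i-\theta_0}^2\le\frac{g_{\theta_0}(x)}{H}.
\end{equation}
\end{definition}

The first inequality makes it cheap for the adversary to disguise $\theta_i$ as $\theta_0$. The second makes it expensive for the player to tell them apart.

\subsection{Crosses and axes}

We treat two cases together. In the first, $S$ is a cross in $D\in\{D_\triangle,D_\pm\}$, and we set $\ell=4/\sqrt d$. In the second, $S$ consists of the axes of an ellipsoid in $D=D_\triangle$, and we set $\ell=9/d$. In both, $s_0$ is the center and $u_1,\dots,u_d$ are the directions.

We first show that in many of these directions $S$ is short, while the functional $u_j$ is spread over the vertices.

\begin{lemma}\label{lem:short}
There is a set $J\subseteq[d]$ with $|J|\ge d/9$ such that, for every $j\in J$, we have $\norm{\Gamma u_j}_1\ge\mu^2\sqrt n$, and $|t|\le\ell$ whenever $s_0+tu_j\in S$.
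\end{lemma}

\begin{proof}
Let $J_0=\{j:\norm{\Pi_2u_j}\ge1/3\}$. Since $\sum_j\norm{\Pi_2u_j}^2=\dim V_2\ge d/3$, we have $|J_0|\ge2d/9$. Let $u=u_j$ with $j\in J_0$. By \eqref{eq:kashin} and $\kappa/3=2\mu$,
\begin{align*}
\norm{\Gamma u}_1&\ge\norm{\mu\Pi_2u+\Pi_3u}_1-\mu^2\norm{\Pi_1u}_1\ge\Big(\frac{\kappa\mu}3-\mu^2\Big)\sqrt n=\mu^2\sqrt n,\\
\norm{\Gamma^{-1}u}_1&\ge\norm{\mu^{-2}\Pi_1u+\mu^{-1}\Pi_2u}_1-\norm{\Pi_3u}_1\ge\Big(\frac{\kappa}{3\mu}-1\Big)\sqrt n=\sqrt n.
\end{align*}
If $s_0+tu\in D$, then $\norm{t\Gamma^{-1}u}_1\le4$, and so $|t|\le4/\sqrt d$. For a cross we take $J=J_0$.

Now suppose $s_0+M\ball\subseteq D_\triangle$. The barycentric coordinates $\beta_i(x)=\ip{x}{\Gamma^{-1}w_i}+1/n$ are nonnegative on this ellipsoid, which gives $\norm{M\Gamma^{-1}w_i}\le\beta_i(s_0)$. Hence
\[
\sum_jr_j=\tr(\Gamma M\Gamma^{-1})=\sum_i\ip{\Gamma w_i}{M\Gamma^{-1}w_i}\le\sum_i\beta_i(s_0)=1.
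\]
Fewer than $d/9$ of the $r_j$ exceed $9/d$. We obtain $J$ by removing those indices from $J_0$.
\end{proof}

Next we combine these directions into a functional that is small on $S$ and separates two vertices. Put $K=22/\mu^2$. For $p,q\in[n]$, define the linear function
\[
h_{pq}(x)=\ip{x}{\Gamma^{-1}(w_p+w_q)}=(\Gamma^{-1}x)_p+(\Gamma^{-1}x)_q.
\]

\begin{lemma}\label{lem:direction}
There are indices $p\ne q$ and a vector $\psi\in\operatorname{span}\{u_j:j\in J\}$ such that
\[
h_{pq}(s_0)\le\tfrac14,\qquad\ip{s_0}{\psi}=0,\qquad\ip{v_p-v_q}{\psi}=1,\qquad\max_j|\ip{u_j}{\psi}|\le K/\sqrt d.
\]
\end{lemma}

\begin{proof}
Choose signs $\sigma_j\in\{\pm1\}$ with $\sigma_j\ip{s_0}{u_j}\ge0$. Draw $p$ and $q$ independently and uniformly from $[n]$, and set
\[
a_j=\ip{v_p-v_q}{u_j}=(\Gamma u_j)_p-(\Gamma u_j)_q,\qquad
Y=\sum_{j\in J}|a_j|-\Big|\sum_{j\in J}\sigma_ja_j\Big|.
\]
We have $0\le Y\le2\sqrt d$, since $\sum_ja_j^2\le4$.

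The coordinates of $\Gamma u_j$ sum to zero. Jensen's inequality in $q$ therefore gives $\E|a_j|\ge\norm{\Gamma u_j}_1/n\ge\mu^2/\sqrt n$ for $j\in J$. With $z=\sum_{j\in J}\sigma_ju_j$, we also have
\[
\E\Big|\sum_{j\in J}\sigma_ja_j\Big|\le\frac{2\norm{\Gamma z}_1}n\le\frac{2\norm z}{\sqrt n}\le2.
\]
Finally $\E|h_{pq}(s_0)|\le2\norm{\Gamma^{-1}s_0}_1/n\le4/n$, so $h_{pq}(s_0)>1/4$ with probability at most $16/n$. For large $d$ it follows that
\[
\E\big[Y\,\ind{h_{pq}(s_0)\le\tfrac14}\big]\ge\frac{\mu^2d}{9\sqrt n}-2-\frac{32\sqrt d}{n}\ge\frac{\mu^2\sqrt d}{11}.
\]
Fix a pair with $h_{pq}(s_0)\le1/4$ and $Y\ge\mu^2\sqrt d/11$. Since $Y>0$, we have $p\ne q$.

Split $J$ into $J_+=\{j\in J:\sigma_ja_j\ge0\}$ and $J_-=J\setminus J_+$, and let
\[
\psi_+=\sum_{j\in J_+}\sigma_ju_j,\qquad\psi_-=-\sum_{j\in J_-}\sigma_ju_j.
\]
Then $\ip{v_p-v_q}{\psi_\pm}=\sum_{j\in J_\pm}|a_j|$, and the smaller of these two sums equals $Y/2\ge\sqrt d/K$. Moreover $\ip{s_0}{\psi_+}\ge0\ge\ip{s_0}{\psi_-}$, so some convex combination of $\psi_+$ and $\psi_-$ is orthogonal to $s_0$. Its coefficients in the basis $(u_j)$ lie in $[-1,1]$. Dividing it by its inner product with $v_p-v_q$ gives $\psi$.
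\end{proof}

\begin{lemma}\label{lem:blindcross}
Let $\lambda=\sqrt d/(2K\ell)$ and $0<\Delta\le\mu^2/(64K)$. Then $S$ is $\big(\lambda,\ \mu^2\lambda^2/(32\Delta^2)\big)$-blind at gap $\Delta$.
\end{lemma}

\begin{proof}
Take $p,q,\psi$ from Lemma~\ref{lem:direction}, write $h=h_{pq}$, and define
\[
\varphi=\tfrac{\mu^2}4\Gamma^{-1}(w_p+w_q),\qquad\theta_0=\varphi-\Delta\psi,\qquad\theta_1=\varphi+\Delta\psi.
\]
Both parameters lie in $\ball$, because $\norm\varphi\le1/2$ and $\norm\psi\le K$.

We have $h(v_p)=h(v_q)=1-2/n\ge3/4$. If $x\in D$ and $h(x)\le1/2$, then for $v\in\{v_p,v_q\}$ and $i\in\{0,1\}$,
\begin{equation}\label{eq:low}
\ip{v-x}{\theta_i}\ge\frac{\mu^2}{16}-2K\Delta\ge\frac{\mu^2}{32}.
\end{equation}
Every vertex other than $v_p$ and $v_q$ has $h\le2/n$, so these two are the best vertices for both parameters. Since $\ip{v_p-v_q}{\psi}=1$, the vertex $v_q$ wins by $\Delta$ under $\theta_0$, and $v_p$ wins by $\Delta$ under $\theta_1$.

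Now let $x=s_0+tu_j\in S$. Then $\ip{x}{\theta_1-\theta_0}=2\Delta t\ip{u_j}{\psi}$, which vanishes unless $j\in J$. If $j\in J$, its absolute value is at most $2\Delta\ell K/\sqrt d=\Delta/\lambda$. In that case we also have $h(x)\le1/4+2\ell/\mu^2\le1/2$ for large $d$, so \eqref{eq:low} gives $g_{\theta_0}(x)\ge\mu^2/32$. This proves \eqref{eq:blind} with $k=1$.
\end{proof}

\subsection{Finite exploration sets}

\begin{lemma}\label{lem:blindfinite}
Let $d\ge3$, $m\ge1$ and $0<\Delta\le1/3$. There is a polytope $D$ in which every set of at most $m$ points is $(\Delta,H)$-blind at gap $\Delta$, where $H=\Omega\big(d/\Delta+d\,m^{-2/(d-1)}/\Delta^2\big)$.
\end{lemma}

\begin{proof}
Recall that $b=m^{-2/(d-1)}/8$ and $r=\sqrt{b/2}$. We consider two cases.

Suppose first that $\Delta\le b/48$, and take $D=D_m$. The set $S$ misses some cap $\mathcal C_u$. Write $e_i=e_i^u$ and $o=(1-b/2)u\in D$, and define
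\[
\theta_0=\frac u2+\frac\Delta re_{d-1},\qquad\theta_i=\theta_0+\frac{2\Delta}re_i\quad(1\le i\le d-2).
\]
Each of these is $u/2$ plus a vector in $u^\perp$ of norm at most $3\Delta/r\le1/2$.

For $x\in\ball$ let $z=1-\ip xu$. The projection of $x$ onto $u^\perp$ has squared norm at most $2z$. If $x\notin\mathcal C_u$, then $z>b$, and for every $i\ge0$,
\begin{equation}\label{eq:outside}
\ip{o-x}{\theta_i}\ge\frac{z-b/2}2-\frac{3\Delta\sqrt{2z}}r\ge\frac z4-\frac{6\Delta z}b\ge\frac z8.
\end{equation}
In particular, every vertex outside $\mathcal C_u$ is worse than $o$. Comparing the points $o\pm re_j$, we see that $o+re_{d-1}$ is optimal for $\theta_0$ and $o+re_i$ is optimal for $\theta_i$, each with gap $\Delta$.

For $x\in S$ we have $|\ip{x}{\theta_i-\theta_0}|\le2\Delta/r\le1$. By \eqref{eq:outside},
\[
\sum_{i=1}^{d-2}\ip{x}{\theta_i-\theta_0}^2\le\frac{4\Delta^2}{r^2}\cdot2z\le\frac{128\Delta^2}{b}\,g_{\theta_0}(x).
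\]
So $H=(d-2)b/(128\Delta^2)$ works. This has the claimed order because $b\ge48\Delta$.

Suppose now that $\Delta>b/48$, so that $H=\Omega(d/\Delta)$ suffices. Let $D$ be the $\ell_1$ unit ball of $\R^d$, with standard basis $e_1,\dots,e_d$. Take $\theta_0=\Delta e_d$ and $\theta_i=\theta_0+2\Delta e_i$ for $1\le i<d$. These have distinct optimal vertices and gap $\Delta$. Every $x\in D$ satisfies $|\ip{x}{\theta_i-\theta_0}|\le1$ and
\[
\sum_{i<d}\ip{x}{\theta_i-\theta_0}^2\le4\Delta^2(1-x_d)=4\Delta\,g_{\theta_0}(x).
\]
So $H=(d-1)/(4\Delta)$ works.
\end{proof}

\section{Regret lower bounds}

All the bounds in this section use standard Gaussian noise and an oblivious adversary. They hold even if the algorithm knows $\Delta$. The assumption $B\le\Delta\sqrt T/4$ holds for large $T$ whenever $B$ is polylogarithmic in $T$.

\begin{lemma}\label{lem:reduction}
Let $S$ be $(\lambda,H)$-blind at gap $\Delta$, and let $\delta\le1/16$. If an algorithm explores on $S$ and is $(A,B)$-robust at gap $\Delta$ with $B\le\Delta\sqrt T/4$, then
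\[
A\ge\frac\lambda2\qquad\text{and}\qquad B\ge H\log(1/\delta)\left\lfloor\frac{\log T}{2\log(3+A/\lambda)}\right\rfloor.
\]
\end{lemma}

\begin{proof}
Write $R_i(t)=\sum_{s\le t}g_{\theta_i}(x_s)$. For $i\ge1$, the affine function $g_{\theta_0}+g_{\theta_i}$ is at least $\Delta$ at every vertex. Hence
\begin{equation}\label{eq:sum}
R_0(t)+R_i(t)\ge\Delta t.
\end{equation}
Let $P_0$ be the law under $\theta_0$ with no corruption. Let $P_{i,\tau}$ be the law under $\theta_i$ with
\[
c_t(x)=\ip{x}{\theta_0-\theta_i}\,\ind{x\in S,\ t\le\tau}.
\]
By \eqref{eq:blind}, this corruption takes values in $[-1,1]$ and has $C\le\tau\Delta/\lambda$. Through round $\tau$, everything that the algorithm retains has the same law under $P_0$ and $P_{i,\tau}$.

\smallskip
\noindent\textbf{The corruption term:}
Take $\tau=T$. The action sequence has the same law under $P_0$ and $P_{1,T}$. With probability at least $1-2\delta>0$ it satisfies both $R_0(T)\le B$ and $R_1(T)\le AT\Delta/\lambda+B$. Then \eqref{eq:sum} gives $\Delta T\le AT\Delta/\lambda+2B$. Since $2B\le\Delta T/2$, we get $A\ge\lambda/2$.

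\smallskip
\noindent\textbf{The stochastic term:}
Let $q=\lceil2+A/\lambda\rceil$, $w=\lfloor\log T/(2\log q)\rfloor$ and $\tau_l=q^l\lfloor\sqrt T\rfloor$. Then $\tau_w\le T$ and $\Delta\tau_l>2B$. For $0\le l<w$, let $G_l$ be the event $R_0(\tau_{l+1})\le B$. Robustness gives $P_0(G_l)\ge1-\delta$. On $G_l$, inequality \eqref{eq:sum} yields
\[
R_i(T)\ge q\tau_l\Delta-B>A\tau_l\Delta/\lambda+B,
\]
so robustness also gives $P_{i,\tau_l}(G_l)\le\delta$ for each $i\ge1$.

Consider the transcript of coins, actions and retained observations through round $\tau_{l+1}$. If some action makes $R_0$ exceed $B$, cut the transcript off just after that action and before its observation. This transcript determines $G_l$. By the chain rule, the relative entropy between its laws under $P_0$ and $P_{i,\tau_l}$ is
\[
\frac12\,\E_0\sum_{t=\tau_l+1}^{\tau_{l+1}}\ind{x_t\in S,\ R_0(t)\le B}\,\ip{x_t}{\theta_i-\theta_0}^2.
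\]
By Lemma~\ref{lem:bh}, it is at least $\log\frac1{4\delta}\ge\frac12\log\frac1\delta$. We average over $i$, apply \eqref{eq:blind}, and sum over $l$ to obtain
\[
w\log(1/\delta)\le\frac1H\,\E_0\sum_{t\le T}\ind{R_0(t)\le B}\,g_{\theta_0}(x_t)\le\frac BH.
\]
The claim follows because $q\le3+A/\lambda$.
\end{proof}

We can now prove the main results.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $d_0$ such that the following holds for $d\ge d_0$, $0<\Delta\le c$ and $\delta\le1/16$. Suppose that an algorithm explores on either
\begin{enumerate}
\item[(i)] the axes of an ellipsoid in $D_\triangle$, in which case let $\Lambda=d^{3/2}$; or
\item[(ii)] a cross in $D_\triangle$ or in $D_\pm$, in which case let $\Lambda=d$.
\end{enumerate}
If it is $(A,B)$-robust at gap $\Delta$ with $B\le\Delta\sqrt T/4$, then
\[
A\ge c\Lambda\qquad\text{and}\qquad B\ge\frac{c\,\Lambda^2\log(1/\delta)}{\Delta^2}\left\lfloor\frac{\log T}{2\log(3+A/(c\Lambda))}\right\rfloor.
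\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:blindcross} has $\lambda=d^{3/2}/(18K)$ in case (i) and $\lambda=d/(8K)$ in case (ii). Apply Lemma~\ref{lem:reduction}.
\end{proof}

\begin{theorem}\label{thm:lowerfinite}
There is an absolute constant $c>0$ such that, for all $d\ge3$, $m\ge1$ and $0<\Delta\le1/3$, some polytope has the following property. Let $\delta\le1/16$. If an algorithm explores on at most $m$ points and is $(A,B)$-robust at gap $\Delta$ with $B\le\Delta\sqrt T/4$, then
\[
B\ge c\left(\frac d\Delta+\frac{d\,m^{-2/(d-1)}}{\Delta^2}\right)\log(1/\delta)\left\lfloor\frac{\log T}{2\log(3+A/\Delta)}\right\rfloor.
\]
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:blindfinite} and~\ref{lem:reduction}.
\end{proof}

\section{A matching algorithm}

One algorithm gives the upper bounds in all three rows of the table. Its regret depends on the exploration set through two numbers.

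\subsection{Probes}

\begin{definition}
Let $\Lambda\ge1$ and $0\le\varepsilon\le2$. A set $S\subseteq D$ is \emph{$(\Lambda,\varepsilon)$-good} if every full-dimensional polytope $Q\subseteq D$ has a \emph{probe}. A probe is a finitely supported random pair $(X,W)\in S\times\R^d$ such that
\begin{enumerate}
\item[(P1)] $\E W=0$ and $\E[WX^\top]=I$;
\item[(P2)] $\E\ip zW^2\le\Lambda^2$ and $|\ip zW|\le\Lambda^2$ for all $z\in Q-Q$;
\item[(P3)] $\E X$ is within distance $\varepsilon$ of $Q$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:goodaxes}
If $s_0+M\ball\subseteq D\subseteq s_0+\rho M\ball$, then the axes of $s_0+M\ball$ are $(2\rho\sqrt d,2)$-good.
\end{lemma}

\begin{proof}
Draw $j\in[d]$ and a sign $\sigma$ uniformly and independently. Let $X=s_0+\sigma r_ju_j$ and $W=d\sigma u_j/r_j$. Properties (P1) and (P3) are immediate. Every $z\in D-D$ can be written as $\sum_ja_jr_ju_j$ with $\norm a\le2\rho$. Then $\ip zW=d\sigma a_j$ has second moment at most $4d\rho^2$ and absolute value at most $2d\rho$.
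\end{proof}

\begin{lemma}\label{lem:goodfinite}
For every $m\ge4(d+1)$, some set of at most $m$ points of $D$ is $(12\sqrt{d+1},\varepsilon)$-good with $\varepsilon=O(m^{-2/(d-1)})$.
\end{lemma}

\begin{proof}
For a polytope $Q'$, let $X'$ follow the design of Lemma~\ref{lem:design}, and put $W=\Sigma^{-1}(X'-\bar x)$. The pair $(X',W)$ satisfies (P1). For $z\in Q'-Q'$ it also satisfies
\begin{equation}\label{eq:design}
\E\ip zW^2=z^\top\Sigma^{-1}z\le36(d+1),\qquad|\ip zW|\le18(d+1).
\end{equation}

Let $\epsilon=K_1^4m^{-2/(d-1)}$, where $K_1$ is the constant of Theorem~\ref{thm:nnr}. If $\epsilon\ge1/2$, use this pair with $Q'=D$ as the probe of every $Q$. It has at most $4(d+1)$ points, and $\varepsilon=2\le4\epsilon$.

If $\epsilon<1/2$, let $x_c$ be the centroid of $D$. Theorem~\ref{thm:nnr} gives a set $S\subseteq D$ of at most $m$ points whose convex hull contains $(1-\epsilon)D+\epsilon x_c$. Given $Q$, take the pair $(X',W)$ for $Q'=(1-\epsilon)Q+\epsilon x_c$, and draw $X\in S$ with $\E[X\mid X']=X'$. Then $(X,W)$ satisfies (P1). Property (P2) follows from \eqref{eq:design}, since $Q-Q\subseteq2(Q'-Q')$. Property (P3) holds with $\varepsilon=2\epsilon$, since $\E X\in Q'$.
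\end{proof}

Algorithm~\ref{alg} uses a separate probe for each level of estimated suboptimality, and it samples the worse levels less often. It needs to know neither $C$ nor $\Delta$. Below, $K_0$ is a large absolute constant and
\[
L=d+\log\frac{\log T}{\delta}.
\]

\begin{algorithm}[t]
\caption{Multiscale Probing}\label{alg}
Parameters: confidence $\delta$, horizon $T$, and a $(\Lambda,\varepsilon)$-good set $S\subseteq D$.

Set $\zeta=K_0\Lambda^2L$, $\gamma=1/320$ and $\hat\theta_0=0$.

\For{epoch $k=0,1,\dots$, until $T$ rounds have been played}{
Let $\hat x_k$ be a best vertex for $\hat\theta_k$. Let $\hat g_k=g_{\hat\theta_k}$ and $a_k=\max\{2^{-k},\Delta(\hat\theta_k)\}$.

The levels are the numbers $a\in\{a_k,2a_k,4a_k,\dots\}$ with $a<4$. For each level, set $Q_a=\{x\in D:\hat g_k(x)\le a\}$, $n_a=\zeta/a^2$ and $\tilde\theta_a=0$.

\For{each of the next $N_k=\lceil2\zeta(4^k+\varepsilon8^k)\rceil$ rounds}{
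Select at most one level, choosing $a$ with probability $n_a/N_k$.

\eIf{a level $a$ is selected}{Draw $(X,W)$ from the probe of $Q_a$, play $X$, and add $Wy_t/n_a$ to $\tilde\theta_a$.}{Play $\hat x_k$.}
}
Let $\hat\theta_{k+1}$ minimize $\max_a\big(\norm{\vartheta-\tilde\theta_a}_{(a)}-\gamma a\big)$ over $\vartheta\in\ball$, where $\norm\vartheta_{(a)}=\max_{z\in Q_a-Q_a}\ip z\vartheta$.
}
\end{algorithm}

\subsection{Regret estimation}

The sampling probabilities are valid because $\sum_an_a\le\frac43\zeta4^k\le N_k$. There are $O(\log T)$ epochs, and epoch $k$ has at most $k+2$ levels. Let $C_k$ and $\Reg_k$ be the corruption and the regret in epoch $k$. Let $\bar\Reg_k$ be the expectation of $\Reg_k$ given the earlier epochs, and put $b_k=\Lambda C_k/N_k$.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, every epoch satisfies $\Reg_k\le2\bar\Reg_k+O(L)$, and every level of every completed epoch satisfies $\norm{\tilde\theta_a-\theta}_{(a)}\le\gamma a+b_k$.
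\end{lemma}

\begin{proof}
Condition on the earlier epochs. The actions in epoch $k$ are then i.i.d., and each has regret in $[0,2]$. By Lemma~\ref{lem:bernstein}, $\Reg_k\le2\bar\Reg_k+3s$ except with probability $e^{-s}$.

Fix a level $a$ and let $p=n_a/N_k$. Let $U_t=Wy_t$ if this level is selected in round $t$, and $U_t=0$ otherwise. Let $\bar U_t$ be the expectation of $U_t$ given the past, $\eta_t$ and $c_t$. By (P1),
\[
\bar U_t=p\big(\theta+\E_{X,W}[Wc_t(X)]\big).
\]
By (P2) and the Cauchy--Schwarz inequality, it follows that $\norm{n_a^{-1}\sum_t\bar U_t-\theta}_{(a)}\le b_k$.

It remains to bound $\xi=n_a^{-1}\sum_t(U_t-\bar U_t)$. Fix $z\in Q_a-Q_a$. For integers $j\ge2$, (P2) and $|y_t|\le2+|\eta_t|$ give
\[
\E\big[|\ip z{U_t}|^j\mid\text{past}\big]\le p\,\Lambda^{2j-2}\,\E(2+|\eta_t|)^j\le p\,\Lambda^{2j-2}K_2^j\,j!
\]
for an absolute constant $K_2$. The martingale differences $\ip z{U_t-\bar U_t}$ obey the same bound with $2K_2$ in place of $K_2$. By Lemma~\ref{lem:bernstein}, except with probability $e^{-s}$,
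\[
\ip z\xi\le O\big(\Lambda\sqrt{s/n_a}+\Lambda^2s/n_a\big).
\]
The symmetric body $Q_a-Q_a$ has a $\frac12$-net of at most $5^d$ points in its own norm, and $\norm\xi_{(a)}$ is at most twice the maximum of $\ip z\xi$ over this net. A union bound over nets, levels and epochs needs only $s=O(L)$. Then $\norm\xi_{(a)}=O(a/\sqrt{K_0}+a^2/K_0)$. Since $a<4$, this is at most $\gamma a$ when $K_0$ is large.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Delta=\Delta(\theta)>0$. Algorithm~\ref{alg} explores on $S$, and with probability at least $1-\delta$,
\[
\Reg=O\left(\Lambda C+\Lambda^2\Big(\frac1\Delta+\frac\varepsilon{\Delta^2}\Big)L\log T\right).
\]
\end{theorem}

\begin{proof}
Assume the event of Lemma~\ref{lem:event}. Write $g=g_\theta$, let $x^*$ be the optimal vertex, and define
\[
e_k=\max_{x\in D}\Big(|\ip{x-x^*}{\hat\theta_k-\theta}|-\tfrac12g(x)\Big)\ge0.
\]
Thus $\ip{x^*-x}{\hat\theta_k}$ lies between $\frac12g(x)-e_k$ and $\frac32g(x)+e_k$. It follows that
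\begin{equation}\label{eq:compare}
\hat g_k(x^*)\le e_k,\qquad\hat g_k(x)\le\tfrac32g(x)+2e_k,\qquad g(x)\le2\hat g_k(x)+2e_k.
\end{equation}
One of the two best vertices for $\theta$ differs from $\hat x_k$, and so $a_k\le2^{-k}+\frac32\Delta+2e_k$.

\smallskip
\noindent\textbf{Estimation error:}
The objective minimized by $\hat\theta_{k+1}$ is at most $b_k$ at $\theta$. Hence $\norm{\hat\theta_{k+1}-\theta}_{(a)}\le2\gamma a+2b_k$ for every level. Each $x\in D$ lies, together with $\hat x_k$, in some $Q_a$ with $a\le a_k+2\hat g_k(x)$. Applying this to $x$ and to $x^*$ gives
\begin{align*}
|\ip{x-x^*}{\hat\theta_{k+1}-\theta}|
&\le4\gamma\big(a_k+\hat g_k(x)+\hat g_k(x^*)\big)+4b_k\\
&\le6\gamma g(x)+4\gamma2^{-k}+6\gamma\Delta+20\gamma e_k+4b_k.
\end{align*}
Therefore $e_{k+1}\le e_k/16+2^{-k}/80+\Delta/50+4b_k$. Since $e_0\le1$, induction yields
\begin{equation}\label{eq:error}
e_k\le2^{-k}+\frac\Delta8+\beta_k,\qquad\text{where }\beta_k=4\sum_{l<k}16^{-(k-1-l)}b_l.
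\end{equation}
Because $N_{k+1}\le8N_k$, we have $\sum_kN_k\beta_k\le64\sum_lN_lb_l\le64\Lambda C$.

\smallskip
\noindent\textbf{Regret of an epoch:}
By \eqref{eq:compare} and (P3), playing $\hat x_k$ costs at most $2e_k$, and a probe at level $a$ costs at most $2a+2e_k+\varepsilon$ in expectation. Put $Z=\zeta(1/\Delta+\varepsilon/\Delta^2)$.

If $e_k\le\Delta/4$, then under $\hat\theta_k$ the vertex $x^*$ beats every other vertex by at least $\Delta/4$. So $\hat x_k=x^*$ and $a_k\ge\Delta/4\ge e_k$. This gives
\[
\bar\Reg_k\le\sum_a\frac{\zeta(4a+\varepsilon)}{a^2}=O(Z).
\]

If $e_k>\Delta/4$, then \eqref{eq:error} gives $e_k\le2(2^{-k}+\beta_k)$. Using $a_k\ge2^{-k}$, we get
\[
\bar\Reg_k\le2e_kN_k+\sum_a\frac{\zeta(2a+\varepsilon)}{a^2}\le2N_k(e_k+2^{-k})\le10N_k\max\{2^{-k},\beta_k\}.
\]
When the maximum is $2^{-k}$, we have $\Delta<4e_k\le16\cdot2^{-k}$, and so $N_k2^{-k}=O(Z)$.

In every case $\bar\Reg_k\le10N_k\beta_k+O(Z)$. Summing over the $O(\log T)$ epochs proves the theorem.
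\end{proof}

Theorem~\ref{thm:john} and Lemmas~\ref{lem:goodaxes} and~\ref{lem:goodfinite} now give the upper bounds in the table. Note that $L=O(\log(1/\delta))$ when $\delta\le e^{-d}/\log T$.

\begin{corollary}
With probability at least $1-\delta$, the regret of Algorithm~\ref{alg} is
\begin{enumerate}
\item[(i)] $O(d^{3/2}C+d^3L\log T/\Delta^2)$ with the L\"owner--John axes of any polytope;
\item[(ii)] $O(dC+d^2L\log T/\Delta^2)$ with the L\"owner--John axes of a symmetric polytope;
\item[(iii)] $O\big(\sqrt d\,C+(d/\Delta+d\,m^{-2/(d-1)}/\Delta^2)L\log T\big)$ with a suitable set of at most $m$ points, for any $m\ge4(d+1)$.
\end{enumerate}
\end{corollary}

With the efficiently computable ellipsoid used by \citet{li2019}, which has $\rho=2d^{3/2}$, the bound is $O(d^2C+d^4L\log T/\Delta^2)$.

\section{Coefficients in an orthogonal basis}

The analysis of SBE rests on Corollary~2.2 of \citet{li2019}, which expresses every point of $D$ in the exploration basis with coefficients at most $2d$. Without orthogonality, a barycentric spanner achieves coefficients at most $1$ \citep{awerbuch2008}. Our last example shows that with orthogonality the order $d$ cannot be improved, whatever the center and the basis.

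\begin{theorem}
For every $d$ there is a simplex $D\subseteq\R^d$ with the following property. Let $s_0\in D$, and let $s_1,\dots,s_d$ be nonzero orthogonal vectors with $s_0+s_j\in D$. Then some point $s_0+\sum_jt_js_j$ of $D$ has $\max_j|t_j|\ge\lfloor d/2\rfloor/16$.
\end{theorem}

\begin{proof}
The statement is invariant under scaling. Let $k=\lfloor d/2\rfloor$ and $\epsilon=d^{-2}$, and define
\[
D=\Big\{(a,y)\in\R^{d-k}\times\R^k:\ a\ge0,\ \ \sum_ia_i\le1,\ \ |y_i|\le\epsilon^ia_i\text{ for }i\le k\Big\}.
\]
Assign the scale $1$ to each coordinate $a_i$ and the scale $\epsilon^i$ to $y_i$. Along a coordinate of scale $\omega$, the simplex contains a segment of length $\omega$, and its projection has length at most $2\omega$.

Choose $i\le k$ such that the $a_i$-coordinate of $s_0$ is at most $1/k$. Then choose $j$ such that $u=s_j/\norm{s_j}$ has $|u_{y_i}|\ge1/\sqrt d$. If $D$ has width $w$ in direction $u$, then some point of $D$ has $|t_j|\ge w/(2\norm{s_j})$.

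Suppose that $|u_{y_i}|\ge1/2$. The constraint $|y_i|\le\epsilon^ia_i$, applied at $s_0$ and at $s_0+s_j$, gives $\norm{s_j}(1/2-\epsilon^i)\le2\epsilon^i/k$. Hence $\norm{s_j}\le8\epsilon^i/k$. The edge with $a_i=1$ has length $2\epsilon^i$ and is parallel to the $y_i$-axis, so $w\ge\epsilon^i$. Thus $w/(2\norm{s_j})\ge k/16$.

Otherwise $u$ has a second coordinate of absolute value at least $1/(2\sqrt d)$. The two coordinates have different scales, say $\omega\le\epsilon\omega'$. Then $\norm{s_j}\le4\sqrt d\,\omega$ and $w\ge\omega'/(2\sqrt d)$. Thus $w/(2\norm{s_j})\ge1/(16d\epsilon)=d/16$.
\end{proof}

\section{Conclusion and open problems}

Within the design of \citet{li2019}, the corruption term can be reduced to $d^{3/2}C$ and, for small $\delta$, the stochastic term to $d^3\log(1/\delta)\log T/\Delta^2$. No choice of ellipsoid, schedule or estimator does better. Replacing the axes by $O(d)$ suitable points saves factors of $d$ and $d^2$. Removing the last factor $1/\Delta$ requires an exploration set that is exponentially large or that depends on the data.

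Several gaps remain. For crosses in polytopes without symmetry, we only know that the best $A$ lies between $d$ and $d^{3/2}$. Theorem~\ref{thm:lower} chooses $\theta$ after seeing the exploration set, so it does not cover a randomly chosen basis. We also do not know whether the additive $d$ in $L$ is needed, or how to close the factor $\log(d/\Delta)$ for finite sets. Finally, it would be interesting to treat $d+1$ arbitrary points. For symmetric polytopes, that case is closely related to the Banach--Mazur distance to the cross-polytope.

\appendix
\section*{Appendix}

\section{Probability inequalities}

\begin{lemma}[Bernstein's inequality]\label{lem:bernstein}
Let $Y_1,\dots,Y_N$ be martingale differences whose conditional moments satisfy $\E[|Y_t|^j\mid\mathcal F_{t-1}]\le\frac12j!\,v\,b^{j-2}$ for all integers $j\ge2$. Then for every $s>0$,
\[
\Pr\Big[\sum_tY_t>\sqrt{2Nvs}+bs\Big]\le e^{-s}.
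\]
\end{lemma}

\begin{lemma}[\citealp{bretagnolle1979}]\label{lem:bh}
For probability measures $P,P'$ and any event $G$,
\[
P(G^c)+P'(G)\ge\tfrac12\exp(-\mathrm{KL}(P\,\|\,P')).
\]
\end{lemma}

\section{Designs and approximation}

\begin{lemma}\label{lem:design}
Every full-dimensional polytope $Q\subseteq\R^d$ carries a distribution on at most $4(d+1)$ points whose mean $\bar x$ and covariance $\Sigma$ satisfy $(x-\bar x)^\top\Sigma^{-1}(x-\bar x)\le9(d+1)$ for all $x\in Q$.
\end{lemma}

\begin{proof}
Write $\tilde x=(x,1)\in\R^{d+1}$. By \citet{kiefer1960}, there is a distribution on the vertices of $Q$ whose matrix $G=\E[\tilde X\tilde X^\top]$ satisfies $\tilde x^\top G^{-1}\tilde x\le d+1$ on $Q$. By \citet{batson2012}, at most $4(d+1)$ of its support points can be given nonnegative weights $\omega_i$ such that $G\preceq\sum_i\omega_i\tilde x_i\tilde x_i^\top\preceq9G$. The last diagonal entry shows that $\sum_i\omega_i\le9$. After normalization, the weights therefore give a matrix $G'\succeq G/9$. Hence
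\[
1+(x-\bar x)^\top\Sigma^{-1}(x-\bar x)=\tilde x^\top(G')^{-1}\tilde x\le9(d+1).\qedhere
\]
\end{proof}

\begin{theorem}[\citealp{naszodi2020}]\label{thm:nnr}
There is an absolute constant $K_1\ge1$ with the following property. For every convex body $D\subseteq\R^d$ with centroid at the origin and every $\epsilon\in(0,1/2)$, some polytope $P$ with at most $K_1^d\,\epsilon^{-(d-1)/2}$ vertices satisfies $(1-\epsilon)D\subseteq P\subseteq D$.
\end{theorem}

\end{document}
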